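\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\toP}{\stackrel{\p}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}

\begin{center}
{\LARGE Sharp limit laws for the norms of extremal samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
The tail index of a regularly varying distribution can be estimated by the
normalized $p_n$-norm of the $k_n$ largest log-excesses. We give a necessary
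and sufficient condition for the strong consistency of this estimator. It
applies to every intermediate sequence $k_n$ and every sequence $p_n$ bounded
away from zero. For fixed $p$ and nondecreasing $k_n$ it reads
$k_n/(\log\log n)^{\max(p,1)}\to\infty$. For fixed $p>1$, and for growing
powers in the range of weak consistency, we also find the exact almost sure
upper limit. When $p_n\to\infty$, the studentized estimator is asymptotically
standard normal if and only if $\liminf \log k_n/p_n\geq 2$. If
$\log k_n/p_n\to\alpha\in(2,\infty)$, we determine the exact polynomial rate
in the central limit theorem. Its form changes at $\alpha=2+2\log(3/2)$.
\end{abstract}

\section{Introduction} \label{sect:intro}

Consider an iid sequence $X_1,X_2,\ldots$ whose quantile function satisfies
\begin{equation} \label{eq:quant}
Q(1-s)=s^{-\gamma}\ell(s),
\end{equation}
with $\gamma>0$ and $\ell$ slowly varying at $0$. Write
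$X_{1,n}\leq\ldots\leq X_{n,n}$ for the ordered sample, and put
\[
S_n(p)=\frac1{k_n}\sum_{i=1}^{k_n}
\left(\log\frac{X_{n+1-i,n}}{X_{n-k_n,n}}\right)^p,\qquad
\widehat\gamma(n)=\left(\frac{S_n(p_n)}{\Gamma(p_n+1)}\right)^{1/p_n}.
\]
Throughout the paper \eqref{eq:quant} is in force, the integers $1\leq k_n<n$
satisfy $k_n\to\infty$ and $k_n/n\to0$, and $p_n\geq p_0$ for some
$p_0\in(0,1]$. We set
\[
\alpha=\liminf_{n\to\infty}\frac{\log k_n}{p_n}\in[0,\infty].
\]

The choice $p_n=1$ gives the estimator of Hill \cite{Hill}. Deheuvels,
Haeusler and Mason \cite{DHM} proved its strong consistency under the optimal
condition $k_n/\log\log n\to\infty$. For $p=2$, Dekkers, Einmahl and de Haan
\cite{Dekkers} obtained almost sure convergence when
\begin{equation} \label{eq:old}
k_n/(\log n)^\delta\to\infty\quad\text{for some }\delta>0.
\end{equation}
Weak limit theorems for other fixed powers are due to Gomes and Martins
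\cite{GM}, Segers \cite{Segers}, and Ciuperca and Mercadier \cite{CM}.

Our starting point is the paper of Kevei, Oluoch and Viharos \cite{KOV}, who
introduced growing powers. They proved strong consistency for each fixed $p$
under \eqref{eq:old} \cite[Theorem 2.3]{KOV}. For $p_n\to\infty$ they proved
weak consistency if $\alpha>1$ and asymptotic normality if $\alpha>2$
\cite[Theorems 4.4--4.6]{KOV}. The journal version \cite{KOV2} adds
non-Gaussian stable limits for faster growing powers; statements are quoted
here from \cite{KOV}. These results parallel the theory of norms and power
sums of iid samples developed by Schlather \cite{Schlather}, Ben Arous,
Bogachev and Molchanov \cite{BBM}, Bogachev \cite{Bogachev}, and Jan{\ss}en
\cite{Janssen}. In particular, the role of the values $\alpha=1$ and
$\alpha=2$ in the weak limit theory is known from these works, which also
treat boundary cases under an exact calibration of the type
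$k_n\sim e^{\alpha p_n}$. We are not aware of an earlier almost sure result,
or rate of convergence, for $\widehat\gamma(n)$ with $p_n\to\infty$.

\smallskip

Section \ref{sect:cons} contains our main result, Theorem \ref{thm:strong}.
It characterizes strong consistency, with no monotonicity or smoothness
assumption on $k_n$ or $p_n$. For fixed $p$ it replaces \eqref{eq:old} by the
sharp condition $k_n/(\log\log n)^{\max(p,1)}\to\infty$. Thus the condition of
\cite{DHM} is the right one for $p\leq1$, but is insufficient for every $p>1$.
For logarithmically growing powers we find the exact boundary between weak and
strong consistency. Section \ref{sect:normal} sharpens the central limit
theorem of \cite{KOV}. Theorem \ref{thm:clt} shows that with an empirical
norming it holds precisely when $\alpha\geq2$, without any calibration, and
Theorem \ref{thm:rate} gives the exact rate for $\alpha>2$. No second order
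condition is needed, except to center the central limit theorem at $\gamma$
itself. The longer proofs are in Section \ref{sect:proofs}.

\section{Consistency} \label{sect:cons}

We may assume that $X_i=Q(1-U_i)$, where $U_1,U_2,\ldots$ are iid uniform on
$(0,1)$, with order statistics $U_{1,n}\leq\ldots\leq U_{n,n}$. We often write
$k,p$ for $k_n,p_n$. A statistic is set to $0$ when its defining formula is
meaningless. Maximum and minimum are denoted by $\vee$ and $\wedge$. Put
\[
G(p)=\Gamma(p+1)^{1/p},\qquad
W_i(n,k)=\log\frac{U_{k+1,n}}{U_{i,n}},\quad 1\leq i\leq k<n,
\]
and
\[
T_n(k,p)=\frac1{G(p)}\Big(\frac1k\sum_{i=1}^kW_i(n,k)^p\Big)^{1/p},
\qquad T_n=T_n(k_n,p_n).
\]
Let $E,E_1,E_2,\ldots$ be iid standard exponential variables. It is classical
that the vector $W(n,k)=(W_i(n,k))_{i\leq k}$ is independent of $U_{k+1,n}$
and is distributed as the decreasing rearrangement of $E_1,\ldots,E_k$.

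The Potter bounds \cite[Theorem 1.5.6]{BGT} state that
\begin{equation} \label{eq:omega}
\omega(v):=\sup_{0<s\leq v}\ \sup_{0<t\leq1}
\frac{|\log(\ell(ts)/\ell(s))|}{1-\log t}\longrightarrow0
\quad\text{as }v\downarrow0.
\end{equation}
A similar modulus is used for the Hill estimator in \cite{GPZ}. It allows us
to remove $\ell$ from the problem for all powers at once.

\begin{lemma} \label{lemma:red}
Almost surely, $\widehat\gamma(n)=(\gamma+o(1))T_n+o(1)$.
\end{lemma}

\begin{proof}
By the strong law of large numbers $U_{k+1,n}\to0$, so
$\eta_n=\omega(U_{k+1,n})\to0$ a.s. The $i$th log-excess differs from
$\gamma W_i(n,k)$ by at most $\eta_n(1+W_i(n,k))$. Since $p_0\leq p\wedge1$,
the $p_0$th power of the $L^p$ (quasi-)norm is subadditive. As $G$ is
increasing, this gives
\[
|\widehat\gamma(n)^{p_0}-(\gamma T_n)^{p_0}|\leq
\eta_n^{p_0}\big(T_n^{p_0}+G(p_0)^{-p_0}\big),
\]
which implies the claim.
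\end{proof}

We first record the criterion for weak consistency. The threshold is the
familiar one from \cite{Bogachev, KOV, KOV2}; we need it for arbitrary
sequences.

\begin{proposition} \label{prop:weak}
We have $\widehat\gamma(n)\toP\gamma$ if and only if $\alpha\geq1$. Along a
subsequence on which $\log k_n/p_n\to a<1$ we have
$\widehat\gamma(n)\leq\gamma ae^{1-a}+o_\p(1)$.
\end{proposition}

For $x>1$ define
\begin{equation} \label{eq:u}
u(k,p,x)=\big((x^q-1)\,k\,\Gamma(q+1)\big)^{1/q},
\qquad\text{where } q=p\vee1.
\end{equation}
If $p\geq1$, one excess of this size raises $T_n(k,p)$ from $1$ to $x$. Let
$B_j=\{n:2^j\leq n<2^{j+1}\}$, and
\[
\pi_j(x)=\max_{n\in B_j}k_ne^{-u(k_n,p_n,x)},\qquad
x_*=\inf\Big\{x>1:\ \sum_{j=1}^\infty\pi_j(x)<\infty\Big\},
\]
with $\inf\emptyset=\infty$. Note that $\pi_j(x)$ decreases in $x$.

\begin{theorem} \label{thm:strong}
\begin{itemize}
\item[(i)] $\widehat\gamma(n)\to\gamma$ a.s.\ if and only if $\alpha\geq1$ and
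$\sum_j\pi_j(x)<\infty$ for every $x>1$.
\item[(ii)] If $\alpha\geq1$ and $\liminf_{n\to\infty}p_n>1$, then
$\limsup_{n\to\infty}\widehat\gamma(n)=\gamma x_*$ a.s.
\end{itemize}
\end{theorem}

The criterion does not depend on $\ell$, and it is explicit in the cases
studied in \cite{KOV}. Below $1/0=\infty$ and $1/\infty=0$.

\begin{corollary} \label{cor:fixed}
Let $p>0$ be fixed. If $k_n/(\log\log n)^{p\vee1}\to\infty$, then
$S_n(p)\to\gamma^p\Gamma(p+1)$ a.s. For nondecreasing $k_n$ this condition is
also necessary. For nondecreasing $k_n$ and $p>1$,
\[
\limsup_{n\to\infty}S_n(p)=\gamma^p\left(\Gamma(p+1)+
\limsup_{n\to\infty}\frac{(\log\log n)^p}{k_n}\right)\quad\text{a.s.}
\]
\end{corollary}

\begin{corollary} \label{cor:large}
Let $\beta=\liminf_{n\to\infty}\log k_n/\log\log n$.
\begin{itemize}
\item[(i)] If $\beta=\infty$, then $\widehat\gamma(n)$ is strongly consistent
if and only if $\alpha\geq1$.
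\item[(ii)] If $k_n$ is nondecreasing and
$\log k_n/p_n\to\alpha\in[1,\infty)$, then
\[
\limsup_{n\to\infty}\widehat\gamma(n)=
\gamma\max\left\{1,\ \alpha e^{1-\alpha}(1+1/\beta)\right\}\quad\text{a.s.},
\]
and strong consistency holds if and only if
$\alpha(1+1/\beta)\leq e^{\alpha-1}$.
\end{itemize}
\end{corollary}

\section{Asymptotic normality for large $p$} \label{sect:normal}

In this section $p_n\to\infty$. As in \cite{KOV}, for small $v>0$ let
\[
Y(v)=\log\frac{Q(1-ve^{-E})}{Q(1-v)},\qquad m_p(v)=\E Y(v)^p,\qquad
\sigma_p^2(v)=\var\big(Y(v)^p\big).
\]
By \eqref{eq:omega} and Minkowski's inequality,
\begin{equation} \label{eq:mom}
|m_p(v)^{1/p}-\gamma G(p)|\leq2\omega(v)G(p),\qquad p\geq1.
\end{equation}
Write $V_n=U_{k+1,n}$. Theorem 4.4 of \cite{KOV} states that
\begin{equation} \label{eq:KOV}
\begin{split}
&S_n(p)/m_p(V_n)\toP1\quad\text{if }\alpha>1,\\
&Z_n:=\frac{\sqrt k\,(S_n(p)-m_p(V_n))}{\sigma_p(V_n)}\toD N(0,1)
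\quad\text{if }\alpha>2.
\end{split}
\end{equation}
The corresponding centering for the estimator is
$\gamma_n=m_p(V_n)^{1/p}/G(p)$. With
$\widehat\sigma_n^2=S_n(2p)-S_n(p)^2$, put
\[
R_n=\frac{p\sqrt k\,m_p(V_n)}{\sigma_p(V_n)}
\left(\frac{\widehat\gamma(n)}{\gamma_n}-1\right),\qquad
\widehat R_n=\frac{p\sqrt k\,S_n(p)}{\widehat\sigma_n}
\left(\frac{\widehat\gamma(n)}{\gamma_n}-1\right).
\]
Here $R_n$ is the statistic of \cite[Theorem 4.6]{KOV}, while the norming in
$\widehat R_n$ is computed from the data.

\begin{theorem} \label{thm:clt}
Let $p_n\to\infty$. Then $\widehat R_n\toD N(0,1)$ if and only if
$\alpha\geq2$. If $\alpha\geq2$ and
\begin{equation} \label{eq:bias}
\limsup_{n\to\infty}\,p_n^{-1}\log\big(\sqrt{k_n}\,\omega(4k_n/n)\big)<\log2,
\end{equation}
then the convergence remains true with $\gamma$ in place of $\gamma_n$.
\end{theorem}

For deterministic centering, \cite[Theorem 4.5]{KOV} assumes that
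$\sup_{t\leq1}|\ell(tv)-\ell(v)|=O(a(v))$ for a regularly varying
$a=o(\ell)$, together with \eqref{eq:bias} for $a(k/n)/\ell(k/n)$ in place of
$\omega(4k/n)$. The first assumption gives $\omega(4v)=O(a(v)/\ell(v))$, so
these hypotheses imply \eqref{eq:bias}. They also force $\ell$ to be bounded
near $0$, which \eqref{eq:bias} does not.

Next we turn to the speed of convergence. Let
$\alpha_0=2+2\log(3/2)\approx2.81$, and
\[
r(\alpha)=
\begin{cases}
\dfrac2\alpha\,e^{\alpha/2-1}-1, & 2<\alpha\leq\alpha_0,\\[8pt]
\dfrac12-\dfrac3\alpha\log\dfrac32, & \alpha\geq\alpha_0.
\end{cases}
\]

\begin{theorem} \label{thm:rate}
If $\log k_n/p_n\to\alpha\in(2,\infty)$, then
\[
\sup_{x\in\R}|\p(R_n\leq x)-\Phi(x)|=k_n^{-r(\alpha)+o(1)},
\]
where $\Phi$ is the distribution function of $N(0,1)$. The same holds for
$Z_n$.
\end{theorem}

\begin{example}
Take $k_n=\lceil(\log n)^\beta\rceil$ with $\beta>0$, and
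$p_n=\frac13\log k_n$, for large $n$. Then \eqref{eq:old} holds, and $R_n$ is
asymptotically normal with $r(3)=1/2-\log(3/2)\approx0.095$. Nevertheless, the
estimator is strongly consistent if and only if
$\beta\geq3/(e^2-3)\approx0.68$. For $\beta=1/2$ its upper limit is
$9e^{-2}\gamma\approx1.22\,\gamma$ a.s.
\end{example}

\section{Proofs} \label{sect:proofs}

\subsection{Weak consistency}

We collect some elementary facts. The function $G(p)/p$ decreases to $1/e$.
Indeed, with $\psi=\Gamma'/\Gamma$, its logarithmic derivative is
$p^{-2}[p\psi(p+1)-\log\Gamma(p+1)-p]$. The bracket vanishes at $0$ and has
derivative $p\sum_{i\geq1}(p+i)^{-2}-1<0$, and the limit comes from Stirling's
formula. Since power means increase with the power, it follows that
\begin{equation} \label{eq:mono}
T_n(k,p)\leq y\,T_n(k,p')\quad\text{whenever } p\leq p'\leq yp.
\end{equation}
The function $c_q(x)=(x^q-1)^{1/q}=x(1-x^{-q})^{1/q}$ increases from $x-1$ to
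$x$ as $q$ runs over $[1,\infty)$. From $1\vee(q/e)\leq G(q)\leq q$ and
$e^{t-1}\geq t$ we get
\begin{equation} \label{eq:ubound}
c_q(x)\,\big(k^{1/q}\vee\log k\big)\leq u(k,p,x)\leq c_q(x)\,q\,k^{1/q}.
\end{equation}
A binomial variable with mean $\mu$ is at most $\mu-t$ with probability at
most $e^{-t^2/(2\mu)}$. In particular,
\begin{equation} \label{eq:thr}
\p(U_{k+1,n}>4k/n)\leq e^{-k}.
\end{equation}

Let $M_k=\max_{i\leq k}E_i$ and
$T(k,p)=G(p)^{-1}(k^{-1}\sum_{i\leq k}E_i^p)^{1/p}$. Thus $(M_k,T(k,p))$ has
the law of $(W_1(n,k),T_n(k,p))$. Part (a) of the next lemma is a version,
uniform in $p$, of the one big jump principle for stretched exponential tails,
which goes back to Nagaev \cite{Nagaev}.

\begin{lemma} \label{lemma:dev}
Let $z>1$. The following bounds hold for all $k\geq k_0$, where $k_0$ does not
depend on $p$.
\begin{itemize}
\item[(a)] Let $p_1>1$, $x\in(1,z)$ and $u=u(k,p,x)$. For $p\geq p_1$,
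\[
\p(T(k,p)>z,\ M_k\leq u)\leq k^{-5}e^{-u}.
\]
\item[(b)] For each $\bar p\geq1$ there is $c\in(0,1)$ such that for
$p_0\leq p\leq\bar p$,
\[
\p(T(k,p)\notin[1/z,z])\leq\exp(-ck^{1/q}).
\]
\item[(c)] There are $\delta\in(0,1)$ and $\bar p$ such that for
$\bar p\leq p\leq(1+\delta)\log k$,
\[
\p(T(k,p)<1/z)\leq\exp(-k^{\delta^2}/8).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $p\geq1$, $x\in(1,z)$, $u=u(k,p,x)$ and $\varepsilon\in(0,1)$. Put
$f(w)=\varepsilon u^{1-p}(w\wedge u)^p$, so that $f(w)\leq\varepsilon w$.
Using $u^p=(x^p-1)k\Gamma(p+1)$, we have
\[
\E e^{f(E)}-1=\int_0^uf'(w)e^{f(w)-w}\dd w=\frac{\varepsilon uI}{k(x^p-1)},
\]
where
\[
I=\frac1{\Gamma(p)}\int_0^uw^{p-1}e^{f(w)-w}\dd w\leq(1-\varepsilon)^{-p}.
\]
If $T(k,p)>z$ and $M_k\leq u$, then
$\sum_{i\leq k}f(E_i)>\varepsilon uz^p/(x^p-1)$. Markov's inequality gives
\begin{equation} \label{eq:chernoff}
\p(T(k,p)>z,\ M_k\leq u)\leq
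\exp\left\{-\varepsilon u\,\frac{z^p-I}{x^p-1}\right\}.
\end{equation}
For $\varepsilon=1-1/x$ we have $I\leq x^p$, so
\begin{equation} \label{eq:chernoff2}
\p(T(k,p)>z,\ M_k\leq u)\leq
\exp\big\{-(1-1/x)\big((z/x)^p-1\big)u\big\}.
\end{equation}

(a) By \eqref{eq:ubound}, $u\geq(x-1)\log k$. Hence \eqref{eq:chernoff2}
proves the claim for $p\geq\bar p$, if $\bar p$ is so large that
$(1-1/x)((z/x)^{\bar p}-1)\geq1+5/(x-1)$. For $p\in[p_1,\bar p]$ take instead
$\varepsilon\in(x/z,1)$. Now $u\geq(x-1)k^{1/\bar p}\to\infty$, and
$f(w)\leq\varepsilon w(w/u)^{p_1-1}$ on $[0,u]$. By dominated convergence
$I\to1$ as $k\to\infty$, uniformly in $p\in[p_1,\bar p]$. Since
$(z^p-1)/(x^p-1)\geq z/x$, the bound \eqref{eq:chernoff} is eventually at most
$e^{-(1+c')u}$ for some $c'>0$, and eventually $c'u\geq5\log k$.

(b) For $p\in[p_0,1]$ we have $E^p\leq1+E$, so Bernstein's inequality applies
with constants independent of $p$. Let $p\in[1,\bar p]$. For the upper tail
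use \eqref{eq:chernoff2} with $x=\sqrt z$, together with
$\p(M_k>u)\leq ke^{-u}$ and $u\geq(x-1)k^{1/p}$. For the lower tail, the
inequality $e^{-y}\leq1-y+y^2/2$, $y\geq0$, and Markov's inequality yield
\[
\p\Big(\sum_{i\leq k}E_i^p\leq k(\Gamma(p+1)-t)\Big)\leq
\exp\left\{-\frac{kt^2}{2\Gamma(2p+1)}\right\},
\]
and we take $t=(1-z^{-p})\Gamma(p+1)$.

(c) Choose $\theta=1-\delta\in(1/z,1)$. The number of $i\leq k$ with
$E_i>\theta p$ is binomial with mean $\mu=ke^{-\theta p}\geq k^{\delta^2}$.
Outside an event of probability at most $e^{-\mu/8}$ it exceeds $\mu/2$, and
then $T(k,p)\geq2^{-1/p}e^{-\theta}\theta p/G(p)$. As $p\to\infty$ this bound
tends to $\theta e^{1-\theta}>1/z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
By Lemma \ref{lemma:red} it is enough to consider $T(k_n,p_n)$. Let
$\alpha\geq1$ and $1<x<z$. Take $\bar p>1$ as in Lemma \ref{lemma:dev}(c), and
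so large that $c_{\bar p}(x)>1$. For $p\geq\bar p$, by \eqref{eq:ubound},
$\p(M_k>u(k,p,x))\leq k^{1-c_{\bar p}(x)}\to0$. Therefore the three parts of
the lemma give $\p(T(k_n,p_n)\notin[1/z,z])\to0$.

Now let $\log k/p\to a<1$ along a subsequence. Eventually $p>\log k$, and
unnormalized $\ell^p$ norms decrease in $p$. Thus
\[
T(k,p)\leq\frac{e\,G(\log k)}{k^{1/p}G(p)}\,T(k,\log k)\toP ae^{1-a}<1,
\]
where we applied the first part to the power $\log k$.
\end{proof}

\subsection{Strong consistency}

Summing deviation probabilities over all $n$ is too wasteful. We count only
the times at which the extremal sample changes, in the spirit of
Barndorff-Nielsen's treatment of partial maxima \cite{BN}.

\begin{lemma} \label{lemma:record}
For $k<N$ and any Borel set $A\subset\R^k$,
\[
\p\big(W(n,k)\in A\text{ for some }N\leq n<2N\big)\leq(k+2)\,\p(W(N,k)\in A).
\]
\end{lemma}

\begin{proof}
If the first visit to $A$ occurs at time $n>N$, then $W(n,k)\neq W(n-1,k)$, so
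$U_n$ is among the $k+1$ smallest of $U_1,\ldots,U_n$. The latter event has
probability $(k+1)/n$ and is independent of $W(n,k)$, because ranks are
independent of order statistics. The law of $W(n,k)$ does not depend on $n$,
and $1+\sum_{N<n<2N}(k+1)/n\leq k+2$.
\end{proof}

\begin{lemma} \label{lemma:upper}
Let $\alpha\geq1$, $x,z>1$, and $u_n=u(k_n,p_n,x)$. Assume that
$\sum_j\pi_j(x)<\infty$ and that $u_n\leq k_n$ for large $n$.
\begin{itemize}
\item[(a)] If $\p(T(k_n,p_n)>z,\ M_{k_n}\leq u_n)\leq k_n^{-5}e^{-u_n}$ for
large $n$, then $\limsup T_n\leq z$ a.s.
\item[(b)] If $\p(T(k_n,p_n)<1/z)\leq k_n^{-5}e^{-u_n}$ for large $n$, then
$\liminf T_n\geq1/z$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $y>1$. Let $j$ be large, $N=2^j$, $\pi_j=\pi_j(x)$, and
$\kappa_j=\min_{n\in B_j}k_n$. Then $k_n<N$ and $p_n\leq2\log k_n$ on $B_j$.
Moreover $e^{-\kappa_j}\leq\pi_j$, since $u_n\leq k_n$. Consider the event
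\[
D_j=\{W_1(n,k_m)>u_m\text{ for some }n,m\in B_j\}.
\]
For $n\in B_j$ we have $W_1(n,k)\leq\log(U_{k+1,N}/U_{1,2N})$. If $D_j$ occurs
and $U_{k+1,N}\leq4k/N$ for all $\kappa_j\leq k<N$, then
$U_{1,2N}<4\pi_j/N$. So, by \eqref{eq:thr},
\[
\p(D_j)\leq2e^{-\kappa_j}+8\pi_j\leq10\pi_j.
\]

Divide $B_j$ into classes according to the value of $k_n$ and the interval
$[y^l,y^{l+1})$, $l\in\mathbb Z$, that contains $p_n$. As
$p_0\leq p_n\leq2\log k_n$ and $j$ is large, at most $k$ classes have $k_n=k$.
In each class select an index $m$ with the largest $p_m$. Suppose that $D_j$
fails and $T_n>yz$ for some $n\in B_j$. By \eqref{eq:mono}, the index $m$
selected from the class of $n$ satisfies
\[
T_n(k_m,p_m)>z,\qquad W_1(n,k_m)\leq u_m.
\]
For fixed $m$ this is a condition on $W(n,k_m)$. By Lemma \ref{lemma:record}
and $e^{-u_m}\leq\pi_j$,
\[
\p\Big(\max_{n\in B_j}T_n>yz\Big)\leq10\pi_j+
\sum_{k\geq1}k(k+2)k^{-5}\pi_j\leq14\pi_j.
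\]
Part (a) follows from the Borel--Cantelli lemma on letting $y\downarrow1$.

For (b) select the smallest $p_m$ in each class. Then $T_n<1/(yz)$ implies
$T_n(k_m,p_m)<1/z$, and the same union bound applies.
\end{proof}

The next two lemmas give the converse.

\begin{lemma} \label{lemma:lowprob}
Let $1<z<x$. There is $k_0$ such that for $k\geq k_0$ and all $p\geq p_0$,
\[
\p(T(k,p)>z)\geq\tfrac12\big(1\wedge ke^{-u(k,p,x)}\big).
\]
\end{lemma}

\begin{proof}
Write $u=u(k,p,x)$, and choose $\bar p\geq1$ with $c_{\bar p}(x)>z$. If
$p\geq\bar p$, then $M_k>u$ implies $T(k,p)>z$, and
$\p(M_k>u)\geq1-\exp(-ke^{-u})\geq\frac12(1\wedge ke^{-u})$.

If $1\leq p\leq\bar p$, then $T(k,p)>z$ on each of the $k$ disjoint events
\[
\Big\{E_i>u,\ \max_{l\neq i}E_l\leq u,\
\sum_{l\neq i}E_l^p>(1-x^p+z^p)\,k\,\Gamma(p+1)\Big\}.
\]
Here $x^p-z^p\geq x-z$, and $ke^{-u}\to0$ uniformly in $p$ by
\eqref{eq:ubound}. By Chebyshev's inequality each event has probability
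$(1-o(1))e^{-u}$, uniformly in $p$.

If $p_0\leq p<1$, then $u=(x-1)k$. Define $\varepsilon>0$ by
$2\varepsilon(x-1)=\log x$. By Chebyshev's inequality the event
$A=\{T(k,p)>z/x,\ \sum_{i\leq k}E_i\leq(1+\varepsilon)k\}$ has probability
tending to $1$, uniformly in $p$. Rescaling all coordinates by $x$ we obtain
\[
\p(T(k,p)>z)=x^k\,\E\Big[e^{-(x-1)\sum_{i\leq k}E_i};\ T(k,p)>z/x\Big]
\geq x^{k/2}e^{-u}\,\p(A),
\]
which exceeds $ke^{-u}$ for large $k$.
\end{proof}

\begin{lemma} \label{lemma:lower}
If $x>1$ and $\sum_j\pi_j(x)=\infty$, then $\limsup T_n\geq x$ a.s.
\end{lemma}

\begin{proof}
Fix $z\in(1,x)$ and $\eta\in(0,1/2)$. In each $B_j$ pick an index attaining
$\pi_j(x)$. Keeping only the $j$ in a suitable residue class modulo a large
integer, we get $n_1<n_2<\ldots$ with
\[
n_{i-1}/n_i\leq\eta/10,\qquad
\sum_ik_{n_i}e^{-u(k_{n_i},p_{n_i},x)}=\infty.
\]
For large $i$ write $k=k_{n_i}$, $p=p_{n_i}$, $d=\lfloor\eta k\rfloor$ and
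$k'=k-d$. Let $H_i$ be the $(k'+1)$th smallest of the variables $U_l$,
$n_{i-1}<l\leq n_i$. With $\log^+=0\vee\log$, put
\[
\begin{split}
A_i&=\Big\{\sum_{n_{i-1}<l\leq n_i}\big(\log^+(H_i/U_l)\big)^p
>z^pk'\,\Gamma(p+1)\Big\},\\
C_i&=\big\{\#\{l\leq n_{i-1}:U_l<H_i\}\leq d\big\}.
\end{split}
\]
The events $A_i$ are independent, and $\p(A_i)=\p(T(k',p)>z)$. Since
$k'\geq k/2$ and $u(k',p,x)\leq u(k,p,x)$, Lemma \ref{lemma:lowprob} gives
$\sum_i\p(A_i)=\infty$.

The event $A_i$ is independent of $(H_i,U_1,\ldots,U_{n_{i-1}})$, hence of
$C_i$. The count in $C_i$ has mean
$n_{i-1}(k'+1)/(n_i-n_{i-1}+1)\leq\eta k/2$, so $\p(C_i)\geq1/2$ by Markov's
inequality. Thus the events $F_i=A_i\cap C_i$ satisfy $\sum_i\p(F_i)=\infty$
and
\[
\p(F_i\cap F_l)\leq\p(A_i)\p(A_l)\leq4\p(F_i)\p(F_l),\qquad i\neq l.
\]
By the Kochen--Stone lemma \cite{KS},
\[
\p(F_i\text{ i.o.})\geq\limsup_{m\to\infty}
\frac{(\sum_{i\leq m}\p(F_i))^2}{\sum_{i,l\leq m}\p(F_i\cap F_l)}\geq\frac14.
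\]

On $C_i$ at most $k$ of $U_1,\ldots,U_{n_i}$ are smaller than $H_i$, so
$U_{k+1,n_i}\geq H_i$. Therefore on $F_i$
\[
k\,\Gamma(p+1)\,T_{n_i}^p=\sum_{l\leq n_i}\big(\log^+(U_{k+1,n_i}/U_l)\big)^p
>z^pk'\,\Gamma(p+1),
\]
and $T_{n_i}>z(1-\eta)^{1/p_0}$. As $T_n$ is a symmetric function of
$U_1,\ldots,U_n$, the Hewitt--Savage law shows that $\limsup T_n$ is a.s.\
constant. This constant is at least $z(1-\eta)^{1/p_0}$. Let $z\uparrow x$ and
$\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
By Lemma \ref{lemma:red} we may work with $T_n$.

(i) Necessity follows from Proposition \ref{prop:weak} and Lemma
\ref{lemma:lower}. For sufficiency fix $z>1$. Take $\delta$ and $\bar p$ from
Lemma \ref{lemma:dev}(c), enlarging $\bar p$ so that $1/\bar p<\delta^2$. Take
$c$ from Lemma \ref{lemma:dev}(b), and then $x\in(1,z)$ so close to $1$ that
$\bar p\,c_{\bar p}(x)\leq c/2$. We check the hypotheses of both parts of
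Lemma \ref{lemma:upper} for large $n$.

If $p_n\leq\bar p$, then $u_n\leq ck^{1/q}/2\leq k$ by \eqref{eq:ubound}.
Hence the bound $\exp(-ck^{1/q})$ of Lemma \ref{lemma:dev}(b) is at most
$k^{-5}e^{-u_n}$. If $p_n>\bar p$, then $p_n\leq(1+\delta)\log k$ because
$\alpha\geq1$, and $u_n\leq2zk^{1/\bar p}\log k=o(k^{\delta^2})$. So parts (a)
and (c) of Lemma \ref{lemma:dev} give the required bounds. We conclude that
$1/z\leq\liminf T_n\leq\limsup T_n\leq z$ a.s., and we let $z\downarrow1$.

(ii) Choose $p_1>1$ with $p_n\geq p_1$ for large $n$. If $x_*<x<z$, then
$u(k_n,p_n,x)\leq2xk^{1/p_1}\log k\leq k$ eventually, so Lemmas
\ref{lemma:dev}(a) and \ref{lemma:upper}(a) give $\limsup T_n\leq z$. Hence
$\limsup T_n\leq x_*$ a.s. The reverse inequality follows from Lemma
\ref{lemma:lower} if $x_*>1$, and from (i) if $x_*=1$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:fixed} and \ref{cor:large}]
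Let $a_j\to\infty$, $\lambda=\liminf a_j/\log j$, and $s>0$. The series
$\sum_je^{-(s+o(1))a_j}$ converges if $s\lambda>1$. If $a_j$ is nondecreasing,
it diverges for $s\lambda<1$, because the terms of a convergent series with
nonincreasing terms are $o(1/j)$. Recall that $\kappa_j=\min_{B_j}k_n$, and
note that $\log\log n\sim\log j$ on $B_j$.

For fixed $p$ we have $\alpha=\infty$ and $\pi_j(x)=e^{-(s+o(1))a_j}$, with
\[
a_j=\kappa_j^{1/q},\qquad s=((x^q-1)\Gamma(q+1))^{1/q},\qquad
\lambda=\liminf_{n\to\infty}\frac{k_n^{1/q}}{\log\log n}.
\]
Thus $x_*^q\leq1+\lambda^{-q}/\Gamma(q+1)$, with equality for nondecreasing
$k_n$. Corollary \ref{cor:fixed} now follows from Theorem \ref{thm:strong}.

In Corollary \ref{cor:large}(ii) we have
$u(k_n,p_n,x)\sim x\alpha^{-1}e^{\alpha-1}\log k_n$. The same argument applies
with $a_j=\log\kappa_j$, $s=x\alpha^{-1}e^{\alpha-1}-1>0$ and
$\lambda=\beta$. It gives $x_*=1\vee\alpha e^{1-\alpha}(1+1/\beta)$.

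For Corollary \ref{cor:large}(i), given $x>1$ choose $\bar p$ with
$c:=c_{\bar p}(x)-1>0$. Treating $q\geq\bar p$ and $q<\bar p$ separately in
\eqref{eq:ubound}, we get $u(k,p,x)\geq(1+c)\log k$ for large $k$ and all $p$.
Hence $\pi_j(x)\leq\kappa_j^{-c}\leq j^{-2}$ eventually.
\end{proof}

\subsection{Asymptotic normality for large $p$}

We condition on $V_n=v_n$, where $v_n\in(0,4k/n]$ is an arbitrary sequence. An
asymptotic statement proved for every such sequence holds uniformly in
$v_n\leq4k/n$. It can then be integrated with respect to the law of $V_n$,
the remaining probability being at most $e^{-k}$ by \eqref{eq:thr}.

Put $y_n(w)=\log(Q(1-v_ne^{-w})/Q(1-v_n))$ for $w\geq0$. Conditionally, the
log-excesses are distributed as a rearrangement of
$y_n(E_1),\ldots,y_n(E_k)$. The function $y_n$ is nondecreasing, $y_n(0)=0$,
and with $\omega_n=\omega(4k/n)\to0$,
\begin{equation} \label{eq:y}
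|y_n(w')-y_n(w)-\gamma(w'-w)|\leq\omega_n(1+|w'-w|),\qquad w,w'\geq0.
\end{equation}
By \eqref{eq:mom}, for each fixed $\theta>0$,
\begin{equation} \label{eq:mom2}
m_{\theta p}(v_n)^{1/(\theta p)}\sim\gamma\theta p/e,\qquad
\sigma_p^2(v_n)\sim m_{2p}(v_n).
\end{equation}
All sums below run over $1\leq i\leq k$.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Passing to subsequences, we may assume that $\log k/p\to a\in[0,\infty]$. We
must show that $\widehat R_n\toD N(0,1)$ exactly when $a\geq2$. If $a>1$, the
first relation in \eqref{eq:KOV} gives
\[
\widehat R_n=(1+o_\p(1))\,t_n,\qquad
t_n=\sqrt k\,(S_n(p)-m_p(V_n))/\widehat\sigma_n.
\]

If $a>2$, apply that relation to both $p$ and $2p$. With \eqref{eq:mom2} this
yields $\widehat\sigma_n/\sigma_p(V_n)\toP1$, so $t_n\toD N(0,1)$ by
\eqref{eq:KOV}. If $a<1$, then $\gamma_n\toP\gamma$ by \eqref{eq:mom}, and
Proposition \ref{prop:weak} shows that $\p(\widehat R_n>0)\to0$.

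Let $1\leq a\leq2$, and condition on $V_n=v_n$. Put
$b_n=y_n(\log k)\sim\gamma\log k$ and
\[
h_n(s)=\big(y_n(\log k+s)/b_n\big)^p\quad\text{for }s\geq-\log k,
\]
with $h_n(s)=0$ otherwise. By \eqref{eq:y} and $1+t\leq e^t$, for every
$\varepsilon>0$,
\begin{equation} \label{eq:h}
h_n(s)\to e^{s/a},\qquad
h_n(s)\leq2e^{s/a+\varepsilon|s|}\ \text{ for all $s$, if $n$ is large.}
\end{equation}
Let $\zeta_i=h_n(E_i-\log k)$. Split it as $\zeta_i'+\zeta_i''$, where
$\zeta_i'=\zeta_i\mathbf 1\{E_i\leq\log k\}\in[0,1]$. For $\theta>0$,
\[
k\,\E(\zeta_1')^\theta=\int_{-\infty}^0h_n(s)^\theta e^{-s}\dd s,\qquad
k\,\E(\zeta_1'')^\theta=\int_0^\infty h_n(s)^\theta e^{-s}\dd s.
\]
By \eqref{eq:mom2}, $(k(\E\zeta_1)^2)^{1/p}\to e^{a-2}/a^2<1$. Hence
$k(\E\zeta_1)^2\to0$ and $k^{-1/2}\sum\zeta_i\toP0$, so
\begin{equation} \label{eq:t}
t_n=\frac{\sum(\zeta_i-\E\zeta_i)}{\big(\sum\zeta_i^2+o_\p(1)\big)^{1/2}}.
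\end{equation}

\emph{The case $a=2$.} By \eqref{eq:h} and Fatou's lemma,
$s_n^2:=k\E(\zeta_1')^2\to\infty$. As $0\leq\zeta_i'\leq1$ and
$k\var\zeta_1'=s_n^2+o(1)$, Lindeberg's theorem and Chebyshev's inequality
give
\[
s_n^{-1}\sum(\zeta_i'-\E\zeta_i')\toD N(0,1),\qquad
s_n^{-2}\sum(\zeta_i')^2\toP1.
\]
By \eqref{eq:h}, $k\E\zeta_1''=O(1)$, so $\sum\zeta_i''$ and
$\sum(\zeta_i'')^2$ are $O_\p(1)$. Thus $t_n\toD N(0,1)$.

\emph{The case $1<a<2$.} Let $\zeta_i^0=k^{-1/a}e^{E_i/a}$ and
$d_i=\zeta_i-\zeta_i^0$. By \eqref{eq:h} and dominated convergence,
\[
\int_{-\infty}^0(h_n(s)-e^{s/a})^2e^{-s}\dd s+
\int_0^\infty|h_n(s)-e^{s/a}|e^{-s}\dd s\to0.
\]
Using second moments on $\{E_i\leq\log k\}$ and first moments on the
complement, we get $\sum(d_i-\E d_i)\toP0$ and $\sum d_i^2\toP0$. The same
splitting shows that $\sum(\zeta_i^0-\E\zeta_i^0)=O_\p(1)$. Furthermore,
$k(\E\zeta_1^0)^2\to0$, and $\sum(\zeta_i^0)^2\geq e^{2(M_k-\log k)/a}$ is
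bounded away from $0$ in probability. So, by \eqref{eq:t}, $t_n$ differs by
$o_\p(1)$ from Student's statistic of the centered Pareto variables
$e^{E_i/a}-a/(a-1)$, $i\leq k$.

For centered iid variables attracted to a stable law of index in $(1,2)$,
Student's statistic has a limit law \cite{LMRS}. This law is not $N(0,1)$,
because a standard normal limit occurs only for centered variables in the
domain of attraction of the normal law \cite{GGM}. The limit does not depend
on $(v_n)$, so it is also the limit law of $\widehat R_n$.

\emph{The case $a=1$.} By \eqref{eq:h}, both $k\E(\zeta_1')^2$ and
$k\E(\zeta_1'')^{1/2}$ are bounded. Hence $\sum(\zeta_i'-\E\zeta_i')$ and
$\sum\zeta_i''$ are $O_\p(1)$, whereas $k\E\zeta_1''\to\infty$ by Fatou's
lemma. Thus $\sum(\zeta_i-\E\zeta_i)\toP-\infty$, and
$\p(\widehat R_n>0)\to0$. This completes the proof of the equivalence.

Finally, let $\alpha\geq2$. Replacing $\gamma_n$ by $\gamma$ turns
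$\widehat R_n$ into
\[
\frac{\gamma_n}\gamma\widehat R_n+
\frac{p\sqrt k\,S_n(p)}{\widehat\sigma_n}\cdot\frac{\gamma_n-\gamma}\gamma.
\]
By \eqref{eq:mom}, $|\gamma_n-\gamma|\leq2\omega_n$ with probability tending
to $1$. Proposition \ref{prop:weak} for the powers $p$ and $2p$ gives
$(S_n(p)/\widehat\sigma_n)^{1/p}\toP1/2$. Under \eqref{eq:bias} the second
term is therefore $o_\p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $r=r(\alpha)$, $\tau=2e^{\alpha/2-1}>2$ and $\theta=\tau\wedge3$. We have
$\tau\leq3$ exactly when $\alpha\leq\alpha_0$. Checking the two cases,
\begin{equation} \label{eq:r}
-\alpha r=\alpha-\theta+\theta\log(\theta/\tau)
=\alpha-\theta+3\log(\theta/\tau).
\end{equation}
Moreover,
\begin{equation} \label{eq:r2}
0<\alpha r<\alpha/2-\log2.
\end{equation}
For $\alpha\geq\alpha_0$ this is immediate, and for $\alpha\leq\alpha_0$ it
follows from $0<\tau-\alpha\leq3-\alpha_0<1-\log2$.

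Condition on $V_n=v_n$, and write $m=m_p(v_n)$, $\sigma=\sigma_p(v_n)$. Then
$Z_n$ is a sum of $k$ independent copies of
$\xi=(y_n(E)^p-m)/(\sigma\sqrt k)$. By \eqref{eq:mom2},
$m^{1/p}\sim\gamma p/e$ and $(\sigma\sqrt k)^{1/p}\sim\gamma\tau p$.

\emph{Upper bound.} Since $2\leq\theta\leq3$, by \eqref{eq:mom2} and
\eqref{eq:r},
\[
\Lambda:=k\,\E(\xi^2\wedge|\xi|^3)\leq k\,\E|\xi|^\theta\leq
\frac{8k\,m_{\theta p}(v_n)}{(\sigma\sqrt k)^\theta}=k^{-r+o(1)}.
\]
For independent centered variables $\xi_i$ with total variance $1$, the
Kolmogorov distance of their sum from $N(0,1)$ is at most an absolute constant
times $\sum\E(\xi_i^2\wedge|\xi_i|^3)$; see Feller \cite{Feller}. Integrating
over $V_n$ gives the upper bound for $Z_n$.

\emph{Lower bound.} General reverse Berry--Esseen inequalities were found by
Hall and Barbour \cite{HB}. Here we need an error of a definite sign, so that
it survives the integration over $V_n$. Let $\chi(s)=\E e^{\mathrm is\xi}$ and
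$\rho(s)=k(\chi(s)-1)+s^2/2$. Then
\[
|\rho(s)|\leq(s^2+|s|^3)\Lambda,\qquad
\mathrm{Im}\,\rho(s)=k\,\E(\sin s\xi-s\xi).
\]
The numbers $\chi(s)-1$, $-s^2/2$ and $-s^2/2+\rho(s)$ have nonpositive real
parts, so Taylor's formula gives
\[
\begin{split}
|\chi(s)^k-e^{-s^2/2+\rho(s)}|&\leq k|\chi(s)-1|^2/2\leq s^4/(8k),\\
|e^{-s^2/2+\rho(s)}-e^{-s^2/2}(1+\rho(s))|&\leq|\rho(s)|^2/2.
\end{split}
\]
Let $\mathcal N$ be an independent standard normal variable, and
$f(x)=xe^{-x^2/2}=\E(\mathcal N\sin\mathcal Nx)$. Since
\[
\E\big[\mathcal Ne^{-\mathcal N^2/2}(\sin\mathcal Nx-\mathcal Nx)\big]
=-2^{-3/2}x(1-e^{-x^2/4}),
\]
we obtain, still conditionally,
\begin{equation} \label{eq:lead}
\E f(Z_n)=\E\big[\mathcal N\,\mathrm{Im}\,\chi(\mathcal N)^k\big]
=-2^{-3/2}k\,\E\big[\xi(1-e^{-\xi^2/4})\big]+O(k^{-1}+\Lambda^2).
\end{equation}
For large $n$ we have $\xi\geq-m/(\sigma\sqrt k)\geq-k^{-1/2}$, so the event
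$\{\xi<0\}$ contributes $O(k^{-1/2})$ to \eqref{eq:lead}. For $x\geq0$ we have
$x(1-e^{-x^2/4})\geq(1\wedge x^3)/5$. On $\{E>\theta p\}$, \eqref{eq:y} gives
$\xi\geq(\theta/\tau+o(1))^p$. Therefore, by \eqref{eq:r},
\[
k\,\E\big[\xi(1-e^{-\xi^2/4});\ \xi\geq0\big]\geq
ke^{-\theta p}(\theta/\tau+o(1))^{3p}=k^{-r+o(1)}.
\]
As $0<r<1/2$, it follows that $\E f(Z_n)\leq-k^{-r+o(1)}$, uniformly in $v_n$.
Since $f$ is bounded, the same holds unconditionally. On the other hand
$\E f(\mathcal N)=0$, so integration by parts gives
\[
|\E f(Z_n)|\leq\sup_x|\p(Z_n\leq x)-\Phi(x)|\int_\R|f'(x)|\,\dd x.
\]
This proves the theorem for $Z_n$.

\emph{Passage to $R_n$.} Let
$\varepsilon_n=\sigma_p(V_n)/(m_p(V_n)\sqrt k)$. Then
\[
R_n=\frac p{\varepsilon_n}\big((1+\varepsilon_nZ_n)^{1/p}-1\big).
\]
By \eqref{eq:mom2} and \eqref{eq:r2} there is $c>0$ such that
$\varepsilon_n\leq k^{-r-c}$ on $\{V_n\leq4k/n\}$ for large $n$. On this
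event, if $|Z_n|\leq\log k$, then $|R_n-Z_n|\leq2\varepsilon_n\log^2k$ by
Taylor's formula. If $|Z_n|>\log k$, then by monotonicity $R_n$ has the sign
of $Z_n$ and $|R_n|\geq\frac12\log k$. In both cases
\[
|\Phi(R_n)-\Phi(Z_n)|\leq\eta_n:=2k^{-r-c}\log^2k+k^{-1}.
\]
The Kolmogorov distance of a variable $Z$ from $N(0,1)$ equals that of
$\Phi(Z)$ from the uniform law. Hence the distances for $R_n$ and $Z_n$ differ
by at most $\eta_n+e^{-k}$, which is negligible compared with $k^{-r+o(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} O.~Barndorff-Nielsen. On the rate of growth of the partial maxima
of a sequence of independent identically distributed random variables.
\emph{Math. Scand.} 9 (1961), 383--394.

\bibitem{BBM} G.~Ben Arous, L.~V. Bogachev, and S.~A. Molchanov. Limit
theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}
132 (2005), 579--612.

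\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular
Variation}. Cambridge University Press, 1989.

\bibitem{Bogachev} L.~Bogachev. Limit laws for norms of IID samples with
Weibull tails. \emph{J. Theoret. Probab.} 19 (2006), 849--873.

\bibitem{CM} G.~Ciuperca and C.~Mercadier. Semi-parametric estimation for
heavy tailed distributions. \emph{Extremes} 13 (2010), 55--87.

\bibitem{DHM} P.~Deheuvels, E.~Haeusler, and D.~M. Mason. Almost sure
convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.}
104 (1988), 371--381.

\bibitem{Dekkers} A.~L.~M. Dekkers, J.~H.~J. Einmahl, and L.~de Haan. A moment
estimator for the index of an extreme-value distribution. \emph{Ann. Statist.}
17 (1989), 1833--1855.

\bibitem{Feller} W.~Feller. On the Berry--Esseen theorem. \emph{Z. Wahrsch.
Verw. Gebiete} 10 (1968), 261--268.

\bibitem{GGM} E.~Gin\'e, F.~G\"otze, and D.~M. Mason. When is the Student
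$t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25 (1997),
1514--1531.

\bibitem{GM} M.~I. Gomes and M.~J. Martins. Generalizations of the Hill
estimator -- asymptotic versus finite sample behaviour. \emph{J. Statist.
Plann. Inference} 93 (2001), 161--180.

\bibitem{GPZ} M.~G\"osgens, B.~P.~G. van Parys, and B.~Zwart. Large and
moderate deviations for conservative tail-index estimation. arXiv:2609.31127,
2026.

\bibitem{HB} P.~Hall and A.~D. Barbour. Reversing the Berry--Esseen
inequality. \emph{Proc. Amer. Math. Soc.} 90 (1984), 107--110.

\bibitem{Hill} B.~M. Hill. A simple general approach to inference about the
tail of a distribution. \emph{Ann. Statist.} 3 (1975), 1163--1174.

\bibitem{Janssen} A.~Jan{\ss}en. Limit laws for power sums and norms of
i.i.d.\ samples. \emph{Probab. Theory Related Fields} 146 (2010), 515--533.

\bibitem{KOV} P.~Kevei, L.~Oluoch, and L.~Viharos. Limit laws for the norms of
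extremal samples. arXiv:2004.12736, 2020.

\bibitem{KOV2} P.~Kevei, L.~Oluoch, and L.~Viharos. Limit laws for the norms
of extremal samples. \emph{J. Statist. Plann. Inference} 216 (2022).

\bibitem{KS} S.~Kochen and C.~Stone. A note on the Borel--Cantelli lemma.
\emph{Illinois J. Math.} 8 (1964), 248--251.

\bibitem{LMRS} B.~F. Logan, C.~L. Mallows, S.~O. Rice, and L.~A. Shepp. Limit
distributions of self-normalized sums. \emph{Ann. Probab.} 1 (1973), 788--809.

\bibitem{Nagaev} A.~V. Nagaev. Integral limit theorems taking large deviations
into account when Cram\'er's condition does not hold. I. \emph{Theory Probab.
Appl.} 14 (1969), 51--64.

\bibitem{Schlather} M.~Schlather. Limit distributions of norms of vectors of
positive i.i.d.\ random variables. \emph{Ann. Probab.} 29 (2001), 862--881.

\bibitem{Segers} J.~Segers. Residual estimators. \emph{J. Statist. Plann.
Inference} 98 (2001), 15--27.

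\end{thebibliography}

\end{document}
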